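# Strategy-Proof Facility Location with Candidate Locations in Euclidean Space: Grids Are the Only Good Candidate Sets, Even with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic strategy-proof mechanisms that place one facility in a compact candidate set $M\subseteq\mathbb R^d$, for $n\ge2$ agents who may be located anywhere in $\mathbb R^d$ and have Euclidean costs. We prove that, ties aside, every such mechanism is a sum of single-agent terms and of generalized medians along mutually orthogonal axes. Neither continuity nor anonymity is assumed, and $M$ need not be finite or convex. This gives a dichotomy over all compact candidate sets. Call $M$ a *grid* if it is a product of subsets of orthogonal lines. On a grid, in any dimension, an anonymous strategy-proof mechanism is 3-approximate for the social cost. With a prediction, it achieves the best possible trade-off between consistency and robustness in the worst case over grids. If $M$ is not a grid, then a strategy-proof mechanism with bounded robustness cannot be anonymous, and its consistency for the social cost is at least $n-1$. For the maximum cost, 1-consistency and bounded robustness are compatible exactly when $M$ is a grid.

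**Keywords** Facility location · Candidate locations · Strategy-proofness · Predictions · Consistency · Robustness

## 1 Introduction

An algorithm that receives a prediction is usually judged by two numbers [15]. Its *consistency* is its guarantee when the prediction is correct, and its *robustness* is its guarantee when the prediction is arbitrary. In mechanism design, the hope is that a correct prediction can recover some of the efficiency that is lost to incentives [1, 22].

Fang, Fang, Liu, Nong and Voudouris [8] examined this for a facility that must be built in a given compact set of candidate locations on the line. They found the optimal deterministic trade-offs and asked whether good results are possible in other spaces. We answer this question for Euclidean space.

The line hides a difficulty. Every subset of a line inherits its order, so one median mechanism works for all candidate sets. In the plane, the permitted sites may form a few points, a system of roads or a region with holes, and rounding a median to the nearest site is in general manipulable. One bad example would tell a planner little, because her candidate set is fixed. We therefore ask: *which candidate sets admit a good strategy-proof mechanism, and do predictions enlarge this class?*

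### 1.1 Related Work

**Mechanisms with Predictions.** Agrawal et al. [1] treated a prediction as a group of virtual agents in the coordinate-wise median on the unrestricted plane. Gravin and Jia [11] gave dimension-free bounds for this mechanism in $\mathbb R^d$. With candidates on the line, Fang et al. [8] obtained consistency $\frac{3-\gamma}{1+\gamma}$ and robustness $\frac{3+\gamma}{1-\gamma}$ for the social cost, where $\gamma\in[0,1)$. For the maximum cost they obtained consistency 1 and robustness 3.

**Facility Location Games.** The approximation viewpoint is due to Procaccia and Tennenholtz [19]. With candidates on the line, the best deterministic ratio is 3 for both the social cost [9] and the maximum cost [21]. For two heterogeneous facilities, Kanellopoulos and Voudouris [13] recently derived a tight linear bound from the Gibbard–Satterthwaite theorem. Their bound is a worst case over metric spaces and candidate sets, whereas our linear bound holds for each individual set that is not a grid.

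**Characterizations.** Generalized medians go back to Moulin [16]. Multidimensional characterizations are known for separable quadratic preferences [7], and for Euclidean preferences on the whole plane under additional axioms [14, 18]. In $\mathbb R^d$, Jia [12] showed that anonymous, translation-equivariant mechanisms with bounded individual influence use one orthonormal frame. That paper proposes dropping translation equivariance, a property that no mechanism with bounded range has.

Constrained ranges are understood for generalized single-peaked preferences [5, 17], a domain different from the Euclidean one. The closest result to ours is that of Barberà, Massó and Neme [4]. Their model of voting over feasible sets with additive preferences corresponds to $M\subseteq\{0,1\}^d$, and they decompose the range into a product of voting and dictatorial components.

### 1.2 Our Contribution

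Throughout, mechanisms are deterministic, $M$ is compact, and agents may lie anywhere in $\mathbb R^d$.

**Mechanisms with Bounded Range.** Up to ties, agents in a strategy-proof mechanism interact only through generalized medians along the axes of one orthonormal frame (Theorem 1). The form of this statement recalls Gibbard's decomposition of randomized voting rules [10].

If the mechanism is anonymous, or merely allows each agent to be overruled at some profile, then its range is a grid and, up to ties, it is a coordinate-wise generalized median (Theorem 2). For many ranges, including a disc and a triangle, only dictatorships remain (Corollary 1). Anonymous group strategy-proof mechanisms have collinear ranges (Corollary 2).

**Facility Location with Predictions.** Theorems 3–5 give the following dichotomy for strategy-proof mechanisms with bounded robustness. Here $\gamma=1-2k/n$ for an integer $1\le k\le n/2$.

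| | $M$ is a grid | $M$ is not a grid |
|---|---|---|
| Anonymous mechanism | exists | does not exist |
| Social cost, no prediction | ratio at most 3 | ratio at least $n-1$ |
| Social cost, prediction | $(1+2\sqrt{1-\gamma})$-consistent, $\frac{3+\gamma}{1-\gamma}$-robust | consistency at least $n-1$ |
| Maximum cost, prediction | 1-consistent, $(1+2\sqrt d)$-robust | consistency at least $\sqrt2$ |

The expression $1+2\sqrt{1-\gamma}$ is only an upper bound, but the mechanism itself is optimal. In each dimension, no mechanism with the same robustness has better worst-case consistency over grids (Theorem 6).

### 1.3 Paper Organization

Section 2 gives the model and the analytic facts that we use. Section 3 proves the structure theorems. Section 4 derives the consistency and robustness bounds, and Section 5 lists open problems.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *profile* is $\mathbf x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and a *mechanism* $f$ maps profiles to a nonempty compact set $M\subseteq\mathbb R^d$. The cost of agent $i$ at a location $y$ is $|x_i-y|$. The two objectives are
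$$MC(\mathbf x,y)=\max_i|x_i-y|,\qquad SC(\mathbf x,y)=\sum_i|x_i-y|.$$
We write $OPT$ for the minimum over $y\in M$. The set $M$ is a *grid* if $M=T_1\times\dots\times T_d$ in some orthonormal coordinates, for compact sets $T_l\subseteq\mathbb R$.

**Strategy-proofness.** A mechanism is *strategy-proof* (SP) if no agent can lower her cost by misreporting. It is *group strategy-proof* (GSP) if no coalition can lower the cost of all its members. It is *anonymous* if permuting the reports never changes its outcome. Following [6], the *option set* of agent $i$ is $O_i(\mathbf x_{-i})=\{f(x,\mathbf x_{-i}):x\in\mathbb R^d\}$. Thus $f$ is SP exactly when each agent always receives a nearest point of her option set.

**Predictions.** A mechanism with predictions $f(\mathbf x,\hat o)$ also receives a point $\hat o\in M$. It is SP or anonymous if it is so for each fixed $\hat o$. It is *$\alpha$-consistent* if its cost is at most $\alpha\cdot OPT$ whenever $\hat o$ is optimal. It is *$\beta$-robust* if its cost is always at most $\beta\cdot OPT$.

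**Generalized medians.** Let $T\subseteq\mathbb R$ be compact, and let $p(t)$ be the smallest point of $T$ nearest to $t$. The map $p$ is left-continuous. Take values $\alpha_S\in T$, nondecreasing in $S\subseteq N$, with $\alpha_\emptyset=\min T$ and $\alpha_N=\max T$. They define the *generalized median*
$$G(\mathbf t)=\max_{S}\min\big(\{\alpha_S\}\cup\{p(t_i):i\in S\}\big).$$
Equivalently, for every $\tau\in\mathbb R$,
$$G(\mathbf t)\ge\tau\iff\alpha_{\{i\,:\,p(t_i)\ge\tau\}}\ge\tau. \tag{1}$$
We write $t_i=\pm\infty$ for a report beyond the corresponding end of $T$.

A function of a profile is *additive* if it is a sum of functions of single reports. Equivalently, its *mixed differences* $u(x',y')-u(x',y)-u(x,y')+u(x,y)$ vanish for any two agents and any fixed reports of the others.

**Convex functions.** For a compact set $K$, let
$$\varphi_K(x)=\max_{a\in K}\Big(\langle x,a\rangle-\tfrac12|a|^2\Big)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,K)^2,\qquad h_K(e)=\max_{a\in K}\langle e,a\rangle .$$
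Both functions are convex, and their subdifferentials are the convex hulls of the maximizers. The *face* $K(e)$ is the set of maximizers for $h_K(e)$, where $e=0$ is allowed. An *edge* is a collinear face with at least two points.

We use two elementary limits. If $|x_r|\to\infty$ and the direction of $x_r$ tends to that of $e$, then the nearest points of $K$ to $x_r$ accumulate in $K(e)$. If $x_r=x+re+o(1)$, they accumulate in the points of $K(e)$ nearest to $x$.

We also use three standard facts. Here $\mathcal H^s$ is Hausdorff measure, and BV means locally of bounded variation.

- **(B1)** The gradient of a convex function $h$ on $\mathbb R^d$ is BV, and $D^2h$ is a positive semidefinite matrix measure. The set where $\dim\partial h\ge s$ has $\sigma$-finite $\mathcal H^{d-s}$ measure [2].
- **(B2)** If $u$ is BV, then $Du$ vanishes on $\mathcal H^{d-1}$-null sets. It also vanishes on every Borel set of $\sigma$-finite $\mathcal H^{d-1}$ measure at whose points $u$ has an approximate limit [3, Lemma 3.76, Proposition 3.92].
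- **(B3)** If $u$ is bounded and BV and $\psi$ is $C^1$, then $\psi\circ u$ is BV. On the set where $u$ has an approximate limit $\tilde u$, we have $D(\psi\circ u)=\nabla\psi(\tilde u)\,Du$ [3, Theorem 3.96].

## 3 Strategy-Proof Mechanisms with Bounded Range

In this section, $f$ is an SP mechanism with bounded range, and $M$ denotes *its range*. Constant mechanisms satisfy all our theorems, so we assume $|M|\ge2$.

A point $x$ is *tie-free* if it has a unique nearest point $Px$ in $M$. A profile is tie-free if all its entries are. Almost every point is tie-free, as is every point of $M$, and $P$ is continuous on the tie-free points.

We first show that only the points $Px_i$ matter. We then send one agent to infinity in a direction $e$ and study how her influence changes with $e$. It turns out that the other agents affect this change only at directions for which $M(e)$ is an edge.

### 3.1 Nearest Candidates

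As in [20], strategy-proofness yields convex potentials:
$$U_i(\mathbf x):=\langle x_i,f(\mathbf x)\rangle-\tfrac12|f(\mathbf x)|^2=\varphi_{O_i(\mathbf x_{-i})}(x_i),$$
and $f(\mathbf x)$ is a subgradient of $U_i$ in $x_i$.

**Lemma 1** *The range and all option sets are compact, and $f$ is Lebesgue measurable. Moreover, for every point $x$ and every profile $\mathbf x$,*
$$|x-f(\mathbf x)|\le\operatorname{dist}(x,M)+2\sum_i|x-x_i|. \tag{2}$$

*Proof* Start from a profile with any given outcome in $M$, and move the agents to $x_1,\dots,x_n$ one at a time. By SP, the move of agent $i$ does not increase the distance of the outcome from $x_i$. It therefore increases the distance from $x$ by at most $2|x-x_i|$, which proves (2).

In particular, $f(x,\dots,x)$ is a nearest point of $M$ to $x$, so $M$ is closed. Option sets are ranges of one-agent mechanisms, so they are closed too.

Measurability follows by induction on the number of agents. The function $U_n$ is continuous in $x_n$ and measurable in $\mathbf x_{-n}$, hence jointly measurable. Its gradient in $x_n$ exists on a measurable set of full measure, and there it equals $f$. □

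**Lemma 2** *Let $A_i=D_{x_i}f$. In the sense of distributions, $A_i\succeq0$, and $\big((x_j-x_i)\cdot\nabla_{x_j}\big)A_i=0$ for $j\ne i$.*

*Proof* Since $f=\nabla_{x_i}U_i$, the matrix $A_i$ is symmetric and positive semidefinite. The same identity shows that $q=\frac12|f|^2$ satisfies $\nabla_{x_i}q=A_ix_i$.

The tensor $B_{abc}=\partial_{x_{i,a}}\partial_{x_{j,b}}f_c$ is symmetric in $(a,c)$ and in $(b,c)$, so it is fully symmetric. Computing $\partial_{x_{i,a}}\partial_{x_{j,b}}q$ in both orders gives $\sum_cB_{abc}\,x_{i,c}=\sum_cB_{abc}\,x_{j,c}$. By symmetry, $\sum_bB_{abc}(x_j-x_i)_b=0$. □

**Lemma 3** *For all tie-free profiles $\mathbf x,\mathbf x'$,*
$$|f(\mathbf x)-f(\mathbf x')|\le\sum_i|Px_i-Px_i'|. \tag{3}$$
*If $O=O_i(\mathbf x_{-i})$ with $\mathbf x_{-i}$ tie-free, then $\varphi_M-\varphi_O$ is convex, and the following hold.*

*(a) $O=M\cap\operatorname{conv}O$.*

*(b) $D^2h_O\preceq D^2h_M$, and each face $O(e)$ lies in a translate of $\operatorname{conv}M(e)$.*

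*(c) If $a\in M(e)$, then $f(a,\mathbf x_{-i})\in O(e)$.*

*Proof* **Convexity almost everywhere.** Take $i=1$ and let $L_\lambda(x,\mathbf w)=(x,x+\lambda w_2,\dots,x+\lambda w_n)$ for $\lambda>0$. By Lemma 2, $A_1\circ L_\lambda$ does not depend on $\lambda$. Hence
$$D_x(f\circ L_\lambda)=\sum_jA_j\circ L_\lambda\succeq A_1\circ L_1 .$$
By (2), $f\circ L_\lambda\to Px$ boundedly and almost everywhere as $\lambda\to0$. Thus $DP(x_1)\succeq A_1(\mathbf x)$ as distributions. Since $P=\nabla\varphi_M$, the function $\varphi_M-\varphi_O$ is convex for almost every $\mathbf x_{-1}$.

**One agent.** Fix an $O$ for which $\varphi_M-\varphi_O$ is convex. Then $\varphi_O$ is differentiable wherever $\varphi_M$ is, and it is affine on every segment on which $\varphi_M$ is affine. Write $\pi=\nabla\varphi_O$ for the outcome of a tie-free report. As $\varphi_M$ is affine on $[x,Px]$, the tangent plane of $\varphi_O$ at $x$ also touches it at $Px$. So $\pi(x)=\pi(Px)$.

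For $a\in M$ we have $\varphi_M(a+w)\le\varphi_M(a)+\langle a,w\rangle+\frac12|w|^2$. Subtracting the gradient inequality for $\varphi_M-\varphi_O$ gives the second inequality below, for any $b\in M$:
$$\varphi_O(b)+\langle\pi(b),a+w-b\rangle\le\varphi_O(a+w)\le\varphi_O(a)+\langle\pi(a),w\rangle+\tfrac12|w|^2 .$$
Put $w=\pi(b)-\pi(a)$, and add the inequality obtained by exchanging $a$ and $b$. This gives $|w|^2\le\langle w,b-a\rangle$, so $\pi$ is 1-Lipschitz on $M$.

**All tie-free profiles.** Changing one report at a time proves (3) for almost every pair of profiles. Choose a dense sequence of profiles such that (3) holds between any two of them, and between each of them and almost every profile. Independent Gaussian profiles have this property almost surely. Their projections are dense in $M^n$, so they determine a map $\bar f$ on $M^n$, 1-Lipschitz in each argument, with $f=\bar f\circ P$ almost everywhere.

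We remove the exceptional set one agent at a time. Suppose that $f(\cdot,\mathbf x_{-i})$ agrees almost everywhere with $\bar f(P\,\cdot,P\mathbf x_{-i})$. The subdifferential of a convex function is the convex hull of the limits of its gradients outside any null set. By continuity of $\bar f\circ P$, the subdifferential of $U_i$ at a tie-free $x_i$ is therefore $\{\bar f(P\mathbf x)\}$. So the two maps agree at every tie-free $x_i$. Applying this for $i=1,\dots,n$ in turn, with Fubini's theorem, proves (3). By (3), convexity of $\varphi_M-\varphi_O$ passes in the limit to every tie-free $\mathbf x_{-i}$.

**Consequences.** The convex function $\varphi_M-\varphi_O$ is nonnegative and vanishes on $O$. Hence it vanishes on $\operatorname{conv}O$, which gives (a). Since $h_K(e)=\lim_{r\to\infty}\varphi_K(re)/r$, the function $h_M-h_O$ is convex. Taking Hessians and subdifferentials gives (b). For (c), take tie-free reports $x_r=a+re+o(1)$. Then $Px_r\to a$, while the outcomes accumulate in $O(e)$. □

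### 3.2 Directions with a Unique Extreme Candidate

Let $\Omega$ be the set of $e$ for which $M(e)$ and $M(-e)$ are both singletons, and write $M(e)=\{z_e\}$ for such $e$. By (B1), the complement of $\Omega$ has $\sigma$-finite $\mathcal H^{d-1}$ measure.

Fix tie-free reports for all but two agents, and let $F(x,y)$ be the resulting two-agent SP mechanism. Let $O(x)$ be the option set of the second agent, and $O'(y)$ that of the first. By Lemma 3, for tie-free $x$ and $e\in\Omega$,
$$F(x,z_e)=\nabla h_{O(x)}(e),\qquad F(z_{-e},x)=\nabla h_{O'(x)}(-e).$$

**Lemma 4** *Let $e\in\Omega$, and let $x$ and $y=x+te$ be tie-free, where $t\ge0$. Then*
$$F(x,y)-F(y,y)=F(x,z_e)-F(y,z_e), \tag{4}$$
$$F(x,x)+F(z_{-e},z_e)=F(x,z_e)+F(z_{-e},x). \tag{5}$$

*Proof* Lemma 2, applied to $F$, gives $\partial_s\partial_tF(v+sw,v+tw)=0$ as a distribution in $(v,w,s,t)$ on $\{s<t\}$. Therefore
$$F(a,b)+F(a',b')=F(a,b')+F(a',b)$$
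for almost every choice of four points $a,a',b,b'$ lying in this order on a line. By (3), the identity extends to tie-free limits of such quadruples. It also extends to limits in which $a$ or $b'$ escapes in direction $-e$ or $e$, respectively, and is replaced by $z_{-e}$ or $z_e$. The quadruples $(x,y,y,z_e)$ and $(z_{-e},x,x,z_e)$ give (4) and (5). □

The next lemma is the main step. It says that one agent cannot affect the curved part of the convex hull of another agent's option set.

**Lemma 5** *The restriction of $D^2h_{O(x)}$ to $\Omega$ is the same measure for almost every $x$.*

*Proof* **Densities.** Let $\rho$ be the restriction to $\Omega$ of the sum of $\operatorname{tr}D^2h_M$ and its reflection in the origin. By Lemma 3(b), on $\Omega$ we can write
$$D_eF(x,z_e)=\Psi(x,e)\,\rho,\qquad D_eF(z_{-e},x)=-\Phi(x,e)\,\rho,$$
with jointly measurable symmetric matrices $0\preceq\Psi,\Phi\preceq I$. Gradients of support functions are 0-homogeneous, so $\Psi e=\Phi e=0$. By (5), the difference $\Gamma(e)=\Phi(x,e)-\Psi(x,e)$ does not depend on $x$, up to null sets.

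Let $U(x,e)=\langle x,F(x,z_e)\rangle-\frac12|F(x,z_e)|^2$. By (B3), the density of $D_eU$ on $\Omega$ is
$$m(x,e)=\Psi(x,e)\big(x-F(x,z_e)\big).$$
We also have $\nabla_xU=F(x,z_e)$. Test this identity against a smooth compactly supported function of $x$, differentiate in $e$, and restrict to $\Omega$. Using a countable dense family of test functions, we get $D_xm(\cdot,e)=\Psi(\cdot,e)$ for $\rho$-almost every $e$. The same argument applies to the first agent.

Thus, for $\rho$-almost every $e$, there are convex functions $\mu,\nu$ with Lipschitz gradients and Hessians $\Psi,\Phi$ such that, for almost every $x$,
$$\nabla\mu(x)=D^2\mu(x)\big(x-F(x,z_e)\big),\qquad\nabla\nu(x)=D^2\nu(x)\big(x-F(z_{-e},x)\big). \tag{6}$$
Fix such an $e$. Move the origin to $F(z_{-e},z_e)$, and normalize $\mu(0)=\nu(0)=0$. The sets $C=O'(z_e)$ and $C'=O(z_{-e})$ both contain $0$.

**Homogeneity.** By (6), $|\nabla\mu(x)|\le\operatorname{dist}(x,C)$. So $\mu\ge0$, and $\mu$ vanishes on $C$. Since $\Psi e=0$, both $\nabla\mu$ and $D^2\mu$ are invariant under translation along $e$. Replace $x$ by $x-re$ in (6) and let the integer $r$ tend to infinity. Then $F(x-re,z_e)\to0$, and we obtain $\nabla\mu(x)=D^2\mu(x)\,x$ almost everywhere.

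Hence $\mu$ is positively 2-homogeneous, and it vanishes on the convex cone $K$ generated by $C$. In the same way, $\nu\ge0$ vanishes on the convex cone $K'$ generated by $C'$. Moreover, $\nabla\nu(x)-\nabla\mu(x)=\Gamma x$.

**Linearity.** Let $c\in K$ and $c'\in K'$. Then $\nabla\mu(c')=-\Gamma c'$ and $\nabla\nu(c)=\Gamma c$. A finite convex function that vanishes on the ray through $c$ is everywhere nonincreasing in direction $c$. Applied to $\mu$, this gives $\langle\Gamma c',c\rangle\ge0$. Applied to $\nu$ and $c'$, it gives $\langle\Gamma c,c'\rangle\le0$. So $\langle\nabla\mu(c'),c\rangle=0$, and
$$\mu(c')\ge\mu(c+c')\ge\mu(c')+\langle\nabla\mu(c'),c\rangle=\mu(c').$$
Equality in the gradient inequality implies $\nabla\mu(c+c')=\nabla\mu(c')=-\Gamma c'$. Thus $\nabla\mu$ is additive and positively homogeneous on the cone $K+K'$, so it is linear there.

Let $M'$ be the range of $F$. For $a\in M'$ we have $F(a,a)=a$, so (5) gives $M'\subseteq K+K'$. Let $V$ be the direction space of the affine hull of $M'$. The image of $\Psi$ lies in $V$, so $\nabla\mu$ is invariant along $V^\perp$. Therefore $\Psi(\cdot,e)$ is almost everywhere constant on the open set
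$$W=\operatorname{relint}(\operatorname{conv}M')+V^\perp .$$
The set $W$ does not depend on $e$, so the lemma holds for almost every $x\in W$.

**Other reports.** Let $x$ be tie-free for both $M$ and $M'$. Choose $x_r\in W$, outside all the null sets above and tie-free for both sets, converging to the nearest point of $M'$ to $x$. Inequality (3) for the mechanism $F$ shows that $F(x_r,y)\to F(x,y)$ uniformly over almost all $y$. Letting $y\to z_e$, we see that $\nabla h_{O(x_r)}\to\nabla h_{O(x)}$ uniformly on $\Omega$.

The Hessians therefore converge as distributions. They are all dominated by $D^2h_M$, so they converge on every bounded Borel set. Hence their restrictions to $\Omega$ converge as well. □

### 3.3 Edges

Fix a unit vector for each direction of a line. For an edge $E$ with direction $\theta$, let $p_E(x)$ be the nearest point of $E$ to $x$, with ties resolved toward the smaller $\theta$-coordinate. It depends only on $\langle\theta,x\rangle$. With $t_i=\langle\theta,x_i\rangle$, define
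$$G_E(\mathbf t)=\big\langle\theta,f(p_E(x_1),\dots,p_E(x_n))\big\rangle .$$
Write $\hat f=(f,|f|^2)$.

**Lemma 6** *Let $E=M(e)$ be an edge with direction $\theta$. Then $f(E^n)\subseteq E$, and $G_E$ is a generalized median. For all $a,a'\in E$ and all tie-free $\mathbf x_{-j}$,*
$$\hat f(a',\mathbf x_{-j})-\hat f(a,\mathbf x_{-j})=\hat f\big(a',p_E(\mathbf x_{-j})\big)-\hat f\big(a,p_E(\mathbf x_{-j})\big). \tag{7}$$

*Proof* By Lemma 3(b,c), an agent who moves within $E$ moves the outcome parallel to $\theta$. Starting from a unanimous profile in $E^n$, we get $f(E^n)\subseteq E$.

By Lemma 3(a), an option set meets $E$ in the points of an interval. On $E^n$ we therefore have
$$G_E(\mathbf t)=\operatorname{med}\big(G_E(-\infty,\mathbf t_{-i}),\,t_i,\,G_E(+\infty,\mathbf t_{-i})\big).$$
Whether $G_E(\mathbf t)\ge\tau$ is thus unaffected if we replace $t_i\ge\tau$ by $+\infty$, or $t_i<\tau$ by $-\infty$. This is (1), where $\alpha_S=\alpha^E_S$ is the outcome when $S$ reports $+\infty$ and the others report $-\infty$.

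For (7), write its left side as $(\Delta,\kappa)$, and let $i\ne j$. As a function of $x_i$, the change in $U_i$ caused by the move of $j$ is Lipschitz. At each tie-free $x_i$ it has value $\langle x_i,\Delta\rangle-\kappa/2$ and gradient $\Delta$. Since $\Delta$ is parallel to $\theta$ and $\theta\perp e$, this function is invariant along $e$. So $\Delta$ and $\kappa$ take the same values at tie-free reports $x_i$ and $x_i+re$.

For almost every $x_i$, the points $x_i+re$ with $r\in\mathbb N$ are all tie-free, and $P(x_i+re)\to p_E(x_i)$. By (3), this proves (7) for almost every $\mathbf x_{-j}$. Any tie-free $\mathbf x_{-j}$ is a limit of such reports with smaller $\theta$-coordinates, and both sides of (7) pass to this limit. □

Call a direction $\theta$ *shared* if $G_E$ is not additive for some edge $E$ with direction $\theta$.

**Lemma 7** *(a) If the edges $E$ and $\tilde E$ are parallel, then $G_E-G_{\tilde E}$ is additive.*

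*(b) If $\theta$ is shared, then $M(e)$ is an edge with direction $\theta$ for $\mathcal H^{d-1}$-almost every $e\in\theta^\perp$.*

*(c) If $\theta$ is shared, there are $\eta>0$ and at least two agents $i$ with the following property. For some $S\subseteq N\setminus\{i\}$, every edge $E$ with direction $\theta$ satisfies $\alpha^E_{S\cup\{i\}}-\alpha^E_S\ge\eta$.*

*(d) Distinct shared directions are orthogonal.*

*Proof* (a) Let $\tilde E=M(\tilde e)$ have direction $\theta$. Let agent $j$ move between $p_E(x_j)$ and $p_E(x_j')$, and agent $i$ between $x_i+r\tilde e$ and $x_i'+r\tilde e$. For almost all reports, (7) shows that the mixed difference of $f$ is $\theta$ times that of $G_E$, for every $r\in\mathbb N$.

Letting $r\to\infty$, we obtain the mixed difference of $f$ with $j$ at $p_E(x_j),p_E(x_j')$ and $i$ at $p_{\tilde E}(x_i),p_{\tilde E}(x_i')$. By symmetry, this also equals $\theta$ times the mixed difference of $G_{\tilde E}$. So the mixed differences of $G_E$ and $G_{\tilde E}$ agree almost everywhere. By left-continuity they agree everywhere.

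(b) Let $G_E$ be non-additive. By left-continuity, some mixed difference of $G_E$ is nonzero on a set of positive measure. For any $e\perp\theta$, repeat the construction in (a) with $e$ in place of $\tilde e$. If $M(e)$ were a singleton, the nearest candidates to the two reports of $i$ would have the same limit. The mixed difference would then tend to zero by (3), a contradiction.

For almost every $e\in\theta^\perp$, the restriction of $h_M$ to $\theta^\perp$ is differentiable at $e$. Then $M(e)$ projects to a single point of $\theta^\perp$, so it is an edge with direction $\theta$.

(c) Let $G_E$ be non-additive. By (1), $G_E-\alpha_\emptyset$ is the integral over $\tau\in(\alpha_\emptyset,\alpha_N]$ of the indicator that $\{i:p(t_i)\ge\tau\}$ belongs to $\mathcal W_\tau=\{S:\alpha_S\ge\tau\}$. Hence some $\mathcal W_\tau$ is not a dictatorship. This monotone nonconstant family depends on at least two agents. Each such agent $i$ is pivotal for some set $S$ and not pivotal for some other set $S'$.

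Let $u$ be the largest of the values $\alpha_R$, $R\subseteq N$, that is below $\tau$. Let $v$ be the smallest that is at least $\tau$, and put $\eta=v-u$. Place $S$ at $+\infty$ and the remaining agents other than $i$ at $-\infty$. Moving $t_i$ from $u$ to $v$ then raises $G_E$ by $\eta$. With $S'$ in place of $S$, it leaves $G_E$ unchanged.

By (a), these two increments differ by $\eta$ for every parallel edge. Increments are nonnegative, so the first is always at least $\eta$. This proves (c).

(d) Let $\theta$ and $\theta'$ be distinct shared directions. By (c), choose $(i,S)$ for $\theta$ and $(j,S')$ for $\theta'$ with $i\ne j$. By (b), choose edges $E=M(e)$ and $E'=M(e')$ with directions $\theta$ and $\theta'$ such that

- $\langle e,\theta'\rangle$ is positive if $i\in S'$ and negative otherwise;
- $\langle e',\theta\rangle$ is positive if $j\in S$ and negative otherwise.

Place each remaining agent at a tie-free point whose $\theta$- and $\theta'$-coordinates lie beyond $M$, on the sides prescribed by $S$ and $S'$. Let $a_0,a_1$ and $b_0,b_1$ be the lower and upper ends of $E$ and $E'$. Let $c_{st}$ be the outcome when $i$ reports $a_s$ and $j$ reports $b_t$.

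Apply (7) to the move of $i$, with $j$ at tie-free points $b_t+re'+o(1)$, and let $r\to\infty$. For large $r$, the right side of (7) does not depend on $t$. By (c), there is therefore $\lambda>0$ with
$$c_{10}-c_{00}=c_{11}-c_{01}=\lambda\theta,\qquad|c_{10}|^2-|c_{00}|^2=|c_{11}|^2-|c_{01}|^2 .$$
These equations give $\langle\theta,c_{01}-c_{00}\rangle=0$. Exchanging the roles of $i$ and $j$ gives $c_{01}-c_{00}=\lambda'\theta'$ with $\lambda'>0$. Hence $\theta\perp\theta'$. □

### 3.4 The Decomposition

**Theorem 1** *Let $f$ be a deterministic SP mechanism with bounded range in $\mathbb R^d$. There are orthonormal vectors $\theta_1,\dots,\theta_s$ with $0\le s\le d$, generalized medians $G_1,\dots,G_s$, and maps $g_i:\mathbb R^d\to\mathbb R^d$ such that, at every tie-free profile,*
$$f(\mathbf x)=\sum_{i=1}^ng_i(x_i)+\sum_{l=1}^sG_l\big(\langle\theta_l,x_1\rangle,\dots,\langle\theta_l,x_n\rangle\big)\,\theta_l .$$

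*Proof* Let $\theta_1,\dots,\theta_s$ be the shared directions, which are orthonormal by Lemma 7(d). Let $G_l=G_E$ for some edge $E$ with direction $\theta_l$, and denote the second sum by $H$. We show that $f-H$ is additive on tie-free profiles.

Fix tie-free reports for all but two agents, and write $F(x,y)$ and $H(x,y)$ for the restrictions. Let $\Omega^*=\Omega\setminus\bigcup_l\theta_l^\perp$. For $e\in\Omega^*$, let $H(x,\infty e)=\lim_{r\to\infty}H(x,re)$, which depends on $e$ only through the signs of the numbers $\langle\theta_l,e\rangle$. For tie-free $x,y$ outside the null set of Lemma 5, define
$$u(e)=F(x,z_e)-F(y,z_e)-H(x,\infty e)+H(y,\infty e).$$
The function $u$ is BV, and we claim that $Du=0$.

On $\Omega$, the derivatives of the first two terms cancel by Lemma 5. The derivatives of the last two terms are concentrated on the hyperplanes $\theta_l^\perp$. By Lemma 7(b), these hyperplanes meet $\Omega$ in an $\mathcal H^{d-1}$-null set. So $Du$ vanishes on $\Omega$.

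By (B2), it remains to show that $u$ has an approximate limit at $\mathcal H^{d-1}$-almost every $e\notin\Omega$. By (B1), we may assume that $M(e)$ is a point or an edge. By Lemma 7(b), we may also assume that $e\in\theta_l^\perp$ only if $M(e)$ is an edge with direction $\theta_l$.

**Case 1:** $M(e)$ is a point. Then $z_{e'}$ tends to this point as $e'\to e$, and the $H$-terms are constant near $e$. So $u$ has a limit at $e$ by (3).

**Case 2:** $M(e)$ is an edge $E$ with direction $\theta$. As $\varepsilon\downarrow0$, the point $z_{e+\varepsilon w}$ tends to the upper or lower end of $E$, according to the sign of $\langle w,\theta\rangle$. So $u$ has approximate one-sided limits at $e$. By (7), their difference is $\theta$ times a mixed difference of $G_E$ if $\theta$ is not shared. If $\theta=\theta_l$, it is $\theta$ times a mixed difference of $G_E-G_l$. The first vanishes by definition, and the second by Lemma 7(a).

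Thus $Du=0$. Since $u$ is continuous on the full-measure set $\Omega^*$, it is constant there.

Next, $H$ satisfies the analogue of (4). Indeed, for a generalized median $G$ and $t\le t'$, formula (1) gives
$$G(t,t')-G(t',t')=G(t,+\infty)-G(t',+\infty).$$
This holds because only thresholds $\tau\in(p(t),p(t')]$ contribute to either side, and the second agent reaches all of them in both cases. For $t\ge t'$, the same identity holds with $-\infty$.

Fix $e_0\in\Omega^*$. For almost every $(x,y)$ we have $y-x\in\Omega^*$, and therefore
$$(F-H)(x,y)-(F-H)(y,y)=u(y-x)=u(e_0).$$
The right side is a function of $x$ minus a function of $y$. So the mixed differences of $F-H$ vanish almost everywhere. Approximating from below in every coordinate $\theta_l$ extends this to all tie-free reports. □

We say that agent $i$ *can be overruled* if $O_i(\mathbf x_{-i})$ is a single point for some tie-free $\mathbf x_{-i}$.

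**Theorem 2** *Let $f$ be a deterministic SP mechanism with bounded range and $n\ge2$. Suppose that $f$ is anonymous, or that every agent can be overruled. Then the range is a grid. At tie-free profiles, each grid coordinate of $f$ is a generalized median of the same coordinate of the reports.*

*Proof* First let $f$ be anonymous. Take a two-agent restriction $F$, a vector $e\in\Omega$, and $z=F(z_{-e},z_e)$. By SP and anonymity,
$$F(z,z_e)=z=F(z_{-e},z)=F(z,z_{-e}).$$
By Lemma 3(b,c), $z$ is both the unique maximizer and the unique minimizer of $\langle e,\cdot\rangle$ on $O(z)$. Hence $O(z)=\{z\}$, and every agent can be overruled.

Now complete the vectors of Theorem 1 to an orthonormal basis. If $\mathbf x_{-i}$ overrules $i$, then $g_i(x_i)+H(x_i,\mathbf x_{-i})$ is constant in tie-free $x_i$. So each coordinate of $g_i$ depends only on the same coordinate of $x_i$. The same then holds for $f$ at tie-free profiles, and hence for $\nabla\varphi_M(x)=f(x,\dots,x)$.

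It follows that $\operatorname{dist}(x,M)^2=|x|^2-2\varphi_M(x)$ is a sum of functions of single coordinates. Its set of minimizers, which is $M$, is therefore a product. Finally, a nonconstant coordinate of $f$ can be evaluated on an edge $E$ of the grid in that direction, where it equals $G_E$. □

Boundedness cannot be dropped. Let $K\subset\mathbb R^3$ be the self-dual circular cone, with projection $P_K$. The two-agent rule $x+P_K(y-x)=y+P_K(x-y)$ is anonymous and SP, but its option sets are circular cones (cf. the two-agent case in [18]).

**Corollary 1** *Suppose that $\operatorname{conv}M$ has no nondegenerate segment as a Minkowski summand, and that $M$ is not an orthogonal product of two sets with more than one point each. Then every deterministic SP mechanism with range $M$ is a dictatorship at tie-free profiles. This applies to every compact planar set whose convex hull is a triangle or a disc.*

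*Proof* Suppose that $\theta$ is shared. By Lemma 7(b,c), $\nabla h_M$ jumps by at least $\eta$ across almost all of $\theta^\perp$. Then $h_M-\frac\eta2|\langle\theta,\cdot\rangle|$ is convex, which gives a segment summand. So no direction is shared, and $f=\sum_ig_i$.

Let $\Delta=g_j(x_j')-g_j(x_j)$ and $i\ne j$. The change in $U_i$ caused by this move of $j$ has gradient $\Delta$ in $x_i$. It also equals $\langle x_i-g_i(x_i),\Delta\rangle$ plus a constant. Hence $\langle g_i,\Delta\rangle$ is constant. Thus $M$ is the orthogonal product of the ranges of the $g_i$, and only one of these ranges can have more than one point. □

**Corollary 2** *A deterministic, anonymous and GSP mechanism with bounded range and $n\ge2$ has a collinear range.*

*Proof* Otherwise Theorem 2 gives two nonconstant coordinates. In each of them, $\alpha_S$ depends only on $|S|$. After reversing an axis if necessary, each has $\alpha_{m+1}>\alpha_m$ for some $m\ge1$.

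In the first coordinate, put agent 1 at $\alpha_m$, put agent 2 and $m-1$ other agents at a large value $R$, and put the rest at $-R$. Do the same in the second coordinate with agents 1 and 2 exchanged. In any further coordinates, let all agents report the same grid value. If agents 1 and 2 both report $R$ in the first two coordinates, the outcome rises by a fixed positive amount in each. For large $R$, both agents gain. □

## 4 Single Facility Location Game

We now let $M$ be the candidate set again. For grids, we apply the clamping idea of [1, 8] in every coordinate.

---
**Mechanism 1**

**Input:** A profile $\mathbf x$; a grid $M=T_1\times\dots\times T_d$; a prediction $\hat o\in M$; an integer $1\le k\le\lceil n/2\rceil$.
**Output:** A location $y\in M$.
**for** $l=1,\dots,d$ **do**
  Let $v_l$ be the median of $\hat o_l$ and the $k$-th smallest and $k$-th largest of $x_{1,l},\dots,x_{n,l}$.
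  Let $y_l$ be the smallest point of $T_l$ nearest to $v_l$.
**return** $y$.

---

**Lemma 8** *Mechanism 1 is anonymous and SP. Let $o\in M$ with $o_l\ne y_l$. Then at least $k$ agents satisfy $|x_{i,l}-y_l|\le|x_{i,l}-o_l|$. If $o=\hat o$, at least $n+1-k$ agents do.*

*Proof* Anonymity is immediate. An agent with $x_{i,l}\le v_l$ weakly prefers $y_l$ to every larger point of $T_l$. If $x_{i,l}<v_l$, she cannot decrease $v_l$. The other side is symmetric. So no misreport brings any coordinate closer to an agent, and the mechanism is SP.

For the counts, assume by symmetry that $y_l<o_l$. At least $k$ agents have $x_{i,l}\le v_l$. If $o=\hat o$, then $v_l<\hat o_l$, so $v_l$ is the $k$-th largest report. In that case at least $n+1-k$ agents have $x_{i,l}\le v_l$. □

Our lower bounds rest on the following consequence of Theorem 2.

**Lemma 9** *Let $M$ be compact and not a grid, and let $f$ be SP with bounded robustness for either objective. Then $f$ is not anonymous. Moreover, for every $\hat o\in M$, there are an agent $i$ and a point $b\in M\setminus\{\hat o\}$ such that $f(\cdot,\hat o)$ outputs $b$ when $i$ reports $b$ and all others report $\hat o$.*

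*Proof* If all agents are at one candidate, then $OPT=0$, so that candidate must be chosen. Hence $f(\cdot,\hat o)$ has range $M$. By Theorem 2 it is not anonymous, and some agent $i$ cannot be overruled. When the others report $\hat o$, her option set contains a point $b\ne\hat o$. By SP, she obtains $b$ by reporting it. □

### 4.1 Maximum Cost

**Theorem 3** *Let $M\subseteq\mathbb R^d$ be compact, and consider the maximum cost. If $M$ is a grid, Mechanism 1 with $k=1$ is 1-consistent and $(1+2\sqrt d)$-robust. Otherwise, every deterministic SP mechanism with bounded robustness has consistency at least $\sqrt2$.*

*Proof* **Grids.** By Lemma 8, every agent weakly prefers $y$ to $\hat o$ in every coordinate, which gives 1-consistency. Let $o$ be optimal. In each coordinate, some agent weakly prefers $y_l$ to $o_l$, so $|y_l-o_l|\le2\,OPT$. Hence $|y-o|\le2\sqrt d\,OPT$, and the robustness bound follows.

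**Other sets.** Take the profile of Lemma 9, and let $r=|b-\hat o|$. Move one agent from $\hat o$ to $b'=2\hat o-b$, and let $c$ be the new outcome. By SP, $|c-\hat o|\ge r$. In the new profile, $\hat o$ is optimal and $OPT=r$. On the other hand,
$$|c-b|^2+|c-b'|^2=2|c-\hat o|^2+2r^2\ge4r^2 ,$$
so the maximum cost of $c$ is at least $\sqrt2\,r$. □

### 4.2 Social Cost

**Theorem 4** *Let $M\subseteq\mathbb R^d$ be compact and not a grid. For the social cost, every deterministic SP mechanism with bounded robustness has consistency at least $n-1$. In particular, every deterministic SP mechanism without predictions has approximation ratio at least $n-1$.*

*Proof* In the profile of Lemma 9, the prediction $\hat o$ is optimal and has cost $|b-\hat o|$. The outcome $b$ has cost $(n-1)|b-\hat o|$. □

The linear order is tight on every such set. Choosing the candidate nearest to agent 1 is $(2n-1)$-approximate, because this candidate is within $2|x_1-o|$ of an optimum $o$.

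On grids, we show that the robustness guarantee known for the line holds in every dimension. The weighting of coordinates in the proof is borrowed from Gravin and Jia [11].

**Theorem 5** *On every grid in every dimension, Mechanism 1 is $\big(1+\sqrt{8(k-1)/n}\big)$-consistent and $\max\{3,\,2n/k-1\}$-robust for the social cost.*

*Proof* Let $o$ be optimal. Assume $y\ne o$, and scale so that $|y-o|=1$. For an agent at $x$, put
$$\sigma=|x-y|+|x-o|\ge1,\qquad\delta=|x-y|-|x-o|\le1 .$$
Let $\omega$ be the sum of $(o_l-y_l)^2$ over the coordinates in which she strictly prefers $o_l$ to $y_l$. We claim that
$$\delta\le\sqrt\omega\qquad\text{and}\qquad\delta\le\omega+\frac{\sigma-1}2 . \tag{8}$$

Both inequalities are clear if $\delta\le0$, so let $\delta>0$. With $w=x-(y+o)/2$, we have $\sigma\delta=2\langle w,o-y\rangle\le2|w|\sqrt\omega$ and $4|w|^2=\sigma^2+\delta^2-1$. Writing $a=\sigma^2-1$, we get
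$$\omega\ge\frac{(a+1)\delta^2}{a+\delta^2}\ge\delta^2,\qquad\delta-\omega\le\frac{\delta(1-\delta)(a-\delta)}{a+\delta^2}.$$
Put $b=\delta(1-\delta)$. Then
$$a(a+\delta^2)-(4+a)\,b\,(a-\delta)=(1-b)a^2+(\delta^2+b\delta-4b)a+4b\delta\ge(1-\delta)(a-2\delta)^2\ge0 .$$
Hence $\delta-\omega\le\frac a{4+a}\le\frac a{2\sigma+2}=\frac{\sigma-1}2$, which proves (8).

Suppose that in each coordinate at most $\varepsilon n$ agents strictly prefer $o_l$ to $y_l$. Denote averages over the agents by bars. Then $\bar\omega\le\varepsilon$, and (8) gives
$$\bar\delta\le\sqrt\varepsilon,\qquad\bar\delta\le\varepsilon+\frac{\bar\sigma-1}2,\qquad\text{while}\qquad\frac{SC(\mathbf x,y)}{OPT}=\frac{\bar\sigma+\bar\delta}{\bar\sigma-\bar\delta}.$$

**Robustness.** By Lemma 8, we may take $\varepsilon=\max\{\frac12,1-\frac kn\}$. Then $\bar\delta\le\varepsilon\bar\sigma$, so the ratio is at most $\frac{1+\varepsilon}{1-\varepsilon}=\max\{3,2n/k-1\}$.

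**Consistency.** If $\hat o=o$, we may take $\varepsilon=(k-1)/n<\frac12$. We have $\bar\delta\ge0$ and $\bar\sigma-\bar\delta\ge1-2\varepsilon+\bar\delta$. So the ratio is at most
$$1+\frac{2\bar\delta}{1-2\varepsilon+\bar\delta}\le1+\frac{2\sqrt\varepsilon}{1-2\varepsilon+\sqrt\varepsilon}\le1+\sqrt{8\varepsilon}.$$
The last step uses $1-2\varepsilon+\sqrt\varepsilon\ge1/\sqrt2$ on $[0,\frac12]$, which follows from concavity. □

For $k\le n/2$ and $\gamma=1-2k/n$, Theorem 5 gives the bounds stated in Section 1.2. Taking $k=\lceil n/2\rceil$ and any fixed $\hat o$ gives a 3-approximation without predictions. As a bound valid for all $n$, this is optimal already on the line [9].

We finally show that the trade-off of Mechanism 1 cannot be improved.

**Theorem 6** *Fix $d$, $n$ and $1\le k\le n/2$, and consider the social cost. Suppose that every grid in $\mathbb R^d$ admits a deterministic SP mechanism that is $\alpha$-consistent and $(2n/k-1)$-robust. Then Mechanism 1 with parameter $k$ is $\alpha$-consistent on every grid in $\mathbb R^d$.*

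*Proof* Suppose that Mechanism 1, given an optimal prediction $o$, outputs $y$ with $SC(\mathbf x,y)>\alpha\,SC(\mathbf x,o)$. By Theorem 5, $k\ge2$ and $\alpha<3\le n-1$.

Consider the grid $Q=\prod_l\{y_l,o_l\}$. Shift all agents by a small positive multiple of $y-o$. The strict inequality persists, and the profile becomes tie-free for $Q$. By Lemma 8, in each coordinate with $y_l\ne o_l$, at most $k-1$ agents prefer $o_l$. Replace $o$ by an optimal point of $Q$ for the shifted profile, and shrink $Q$ accordingly. All these properties are preserved.

Let $f$ be the assumed mechanism for $Q$, with prediction $o$. Its range is $Q$. Each agent is overruled when all others report $o$, since otherwise the profile in the proof of Theorem 4 would give $\alpha\ge n-1$. By Theorem 2, $f$ is a coordinate-wise generalized median. Its nonconstant axes are those of $Q$, because they are the directions of the edges of $Q$.

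Suppose that a set of $m\le k-1$ agents obtains $o_l$ in some coordinate $l$ while all others prefer $y_l$. Then $m\ge1$. Consider the edge of $Q$ through $o$ in direction $l$. Put these agents just on the $o$-side of its midpoint, and put the others at its other end. The ratio of $f$ approaches $(2n-m)/m>2n/k-1$, contradicting robustness.

Hence $f$ outputs $y$ on the shifted profile, although its prediction $o$ is optimal. This contradicts $\alpha$-consistency. □

## 5 Conclusions and Open Problems

We determined which compact candidate sets in Euclidean space admit good deterministic SP mechanisms when agents may be located anywhere. A constant approximation of the social cost is possible exactly on grids. Predictions improve the guarantee on grids, but subject to bounded robustness they do not enlarge this class. Both statements follow from a structure theorem for all SP mechanisms with bounded range. Several questions remain.

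1. For which individual candidate sets can a mechanism that is SP in expectation outperform random dictatorship?
2. Does Theorem 1 have an analogue for an obnoxious facility? Lemma 3 uses the fact that each candidate is the favorite of an agent located at it, which fails in that setting.
3. What changes if agents are confined to a bounded region? Our proof moves them arbitrarily far from the candidates.
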